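# Easy to Plan, Hard to Learn: A Sharp Computational Threshold for Lexicographic Bandits over Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In lexicographic bandits, a bound $\lambda$ on the trade-off between objectives lets the learner use low-priority rewards to discard arms that the top objective cannot separate. The elimination methods that achieve this inspect every arm. We determine exactly when polynomial guarantees are attainable in polynomial time if the arms are the policies of a tabular Markov decision process with discount factor $\gamma$. For $\lambda\le 1-\gamma$, an efficient algorithm both minimizes regret and identifies a near-optimal policy. For $1-\gamma<\lambda\le1$, polynomially many samples still suffice and planning in a known model is still easy, but no efficient algorithm solves either task, assuming the randomized Exponential Time Hypothesis. For $\lambda>1$, polynomially many samples do not suffice. The hardness result holds with known transitions and allows randomized, history-dependent policies. We also find the exact threshold, $\lambda=(1-\gamma)/(1+\gamma)$, when the trade-off bound is assumed only for single actions.

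## 1 Introduction

A lexicographic bandit has $m$ objectives, ranked by priority (Hüyük and Tekin 2021). As in the scalar case, there are two basic tasks: regret minimization (RM) and best arm identification (BAI).

Xue et al. (2026a) solve both with one algorithm, LexElim-In. They assume that an arm's advantage over the optimal arm in any objective is at most $\lambda$ times its largest deficit in a higher-priority objective. Their bounds for objective $i$ carry the factor
$$\Lambda^i(\lambda)=1+\lambda+\cdots+\lambda^{i-1},$$
which is at most $m$ when $\lambda\le1$. Their main finding is *cross-objective acceleration*: a large gap in any objective removes an arm quickly, however small its gap in the first.

LexElim-In keeps an explicit list of surviving arms. In sequential problems such as multi-stage treatment, an arm is a policy, and this list is exponentially long. For a scalar reward, dynamic programming removes the difficulty. Dynamic programming also finds the lexicographically optimal policy of a known model. However, the standard reduction of lexicographic *learning* to a scalar problem costs a factor of order $(1+\lambda)^m$ (Xue et al. 2026b), which is exponential for every $\lambda>0$. This leads to our question:

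> *When can the statistical benefit of lexicographic structure be obtained in polynomial time?*

For discounted tabular Markov decision processes (MDPs), the answer is that $\lambda$ times the effective horizon $1/(1-\gamma)$ must be at most one. We make the following contributions.

- We give an efficient algorithm, **LexElim-Act**, whose priority factor is $\Lambda^i(\lambda/(1-\gamma))$. This is at most $m$ when $\lambda\le1-\gamma$.
- Our main result shows that this range cannot be enlarged. For every $\gamma\in(0,1)$ and every $\lambda>1-\gamma$, efficient RM and efficient BAI each contradict the randomized Exponential Time Hypothesis (rETH).
- The statistical threshold is $\lambda=1$. Hence there is a computational–statistical gap on the whole interval $(1-\gamma,1]$.
- If the trade-off is bounded only for single actions, there is no gap. The problem passes directly from efficiently solvable to statistically intractable at $\lambda=(1-\gamma)/(1+\gamma)$.

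| Trade-off bounded for | Range of $\lambda$ | Polynomial samples | Polynomial time | Theorems |
|---|---|---|---|---|
| policies | $\lambda\le1-\gamma$ | yes | yes | 2 |
| policies | $1-\gamma<\lambda\le1$ | yes | **no** (rETH) | 1, 3 |
| policies | $\lambda>1$ | no | no | 4 |
| single actions | $\lambda\le\frac{1-\gamma}{1+\gamma}$ | yes | yes | 5 |
| single actions | $\lambda>\frac{1-\gamma}{1+\gamma}$ | no | no | 5 |

*Table 1: Summary of results. Every row applies to both RM and BAI. Planning in a known model takes polynomial time in every row.*

## 2 Preliminaries

Consider an MDP with $S$ states, at most $A$ actions per state, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $[m]=\{1,\dots,m\}$. Action $a$ in state $s$ yields a random reward vector in $[0,1]^m$ with means $\mu^i(s,a)$. Let $V^i_\pi(s)\in[0,H]$ be the discounted value of policy $\pi$ in objective $i$. The *arms* are the deterministic stationary policies, and we denote their set by $\Pi$.

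**Definition 1 (Lex-optimal Policy).** A policy $\pi_*\in\Pi$ is lex-optimal if, at every state $s$, it maximizes $(V^1_\pi(s),\dots,V^m_\pi(s))$ in lexicographic order.

Such a policy exists, and in a known model it is found in polynomial time: solve the first objective, keep only its optimal actions, and repeat with the next objective.

Let $\Delta^i(s,\pi)=V^i_{\pi_*}(s)-V^i_\pi(s)$. We assume that the bandit seen from each start state satisfies the condition of Xue et al. (2026a, Eq. (2)):
$$-\Delta^i(s,\pi)\le\lambda\max_{j<i}\Delta^j(s,\pi)\qquad\text{for all }i\ge2,\ \text{all }s,\ \text{and all }\pi\in\Pi.\tag{1}$$

In round $t$, a uniformly random start state $s_t$ is revealed, and the learner runs a policy $\pi_t$ from it. After each step the learner sees the reward vector and the next state, and the episode then ends with probability $1-\gamma$. The regret in objective $i$ is
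$$R^i(T)=\sum_{t=1}^T\Delta^i(s_t,\pi_t).$$
Terms of this sum may be negative.

Throughout, $\lambda\ge0$ and $\gamma$ are fixed rational constants known to the learner, and $N=2SAm$.

**Definition 2 (Polynomial and Efficient Learners).** A learner is *polynomial* if there is a constant $C\ge1$ such that, on every instance satisfying (1), it achieves its task with probability at least $3/4$:

- **RM:** given $T$, it has $\max_iR^i(T)\le N^CT^{1-1/C}$.
- **BAI:** given $\varepsilon\in(0,1)$, it stops within $(N/\varepsilon)^C$ rounds and outputs a policy $\pi$ with $\Delta^i(s,\pi)\le\varepsilon$ for all $i$ and $s$.

A polynomial learner is *efficient* if its running time is polynomial in $N$, in $T$ or $1/\varepsilon$, and in the length of its observations.

Our algorithms use only policies in $\Pi$. Our lower bounds allow randomized, history-dependent policies, which an efficient learner presents as programs taking polynomial time per step. The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$ (Dell et al. 2014).

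## 3 Related Work

We discuss lexicographic bandits, lexicographic reinforcement learning (RL), hardness results in RL, and the sources of our proof techniques.

**Lexicographic bandits.** Xue et al. (2025b) give upper and lower bounds in terms of $\lambda$ for Lipschitz bandits. Xue et al. (2026a) treat RM and BAI jointly, and Xue et al. (2026c) characterize the asymptotic complexity of identification. Xue et al. (2026b) compare nested filtering, with factor $\Lambda^i(\lambda)$, to scalarization, with factor $\sum_{i\le m}(1+\lambda)^{i-1}$. We ask whether the advantage of filtering survives when the arms cannot be listed.

**Lexicographic RL.** Filtering actions one objective at a time goes back to Gábor, Kalmár, and Szepesvári (1998). Versions with slack were studied by Wray, Zilberstein, and Mouaddib (2015) and Skalse et al. (2022). Xue et al. (2025a) prove regret bounds for finite-horizon linear MDPs under a trade-off assumption formulated for that setting. LexElim-Act belongs to this family. What is new is that its range of polynomial guarantees is optimal among all efficient algorithms.

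**Hardness in RL.** Kane et al. (2022) obtain a computational–statistical gap from Unique-SAT, using linear function approximation on exponentially many states. Our MDPs are given by explicit tables. Finding deterministic policies for constrained MDPs is NP-hard (Feinberg 2000; see also McMahan 2024), but under expectation constraints that hardness disappears when policies may randomize. Ours does not.

**Techniques.** Our reduction borrows the quotient-polynomial check of algebraic proof systems (e.g., Gennaro et al. 2013) and the random merging of claims in interactive proofs (Lund et al. 1992). Turning short hashed messages into coordinates follows the distributed PCP framework (Abboud, Rubinstein, and Williams 2017; Karthik, Laekhanukit, and Manurangsi 2019).

## 4 Algorithms

Both algorithms maintain a shrinking set of *active* policies. A pair $(s,a)$ is active if some active policy uses it. Only the first step of each episode is used for estimation. It gives counts $n(s,a)$, an empirical model $(\hat\mu,\hat P)$ and empirical values $\hat V^i_\pi$.

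Let $n_t$ be the smallest count of an active pair at the start of round $t$, and set
$$c_t=H^2b(n_t),\qquad b(n)=\sqrt{\frac{\ln\big(8SA(m+2^S)n^2/\delta\big)}{2n}},\qquad b(0)=\infty.$$
In an implementation, $c_t$ is rounded up to a rational within a factor of two. The notation $\widetilde O$ hides logarithmic factors in $S,A,m,t$ and $1/\delta$.

### 4.1 Warm-up: LexElim-Pol

The first algorithm is LexElim-In with policies as arms.

**Algorithm 1 (LexElim-Pol).** Initially all policies in $\Pi$ are active. In round $t=1,2,\dots$:

1. Compute $c_t$. If $c_t=\infty$, skip Step 2.
2. For $i=1,\dots,m$: let $\hat U^i(s)$ be the maximum of $\hat V^i_\pi(s)$ over the currently active policies, and keep those $\pi$ with
$$\hat U^i(s)-\hat V^i_\pi(s)\le\big(4\Lambda^i(\lambda)-2\big)c_t\quad\text{for all }s.$$
3. Observe $s_t$, play an active policy minimizing $n(s_t,\pi(s_t))$, and update the estimates.

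**Theorem 1.** *Suppose (1) holds. With probability at least $1-\delta$, for all $t$, $s$ and $i$, every policy $\pi$ active after Step 2 of round $t$ satisfies*
$$\Delta^i(s,\pi)\le\widetilde O\big(\Lambda^i(\lambda)H^2S\sqrt{A/t}\big).$$
*In particular, $R^i(T)\le\widetilde O\big(\Lambda^i(\lambda)H^2S\sqrt{AT}\big)$.*

**Remark 1.** For $\lambda\le1$, LexElim-Pol is a polynomial learner for both tasks, although its running time is exponential. Its steps are NP optimization problems, so it could be made efficient if P = NP. Any hardness result in this range therefore needs a complexity assumption.

### 4.2 Efficient Algorithm: LexElim-Act

To avoid enumeration, we keep a set of active actions at each state. A policy is active if it uses only active actions.

**Algorithm 2 (LexElim-Act).** Run Algorithm 1 with Step 2 replaced by the following.

2. For $i=1,\dots,m$: compute the optimal value $\hat U^i$ and action value $\hat Q^i$ for objective $i$ in the empirical MDP restricted to the currently active actions. At each state $s$, keep those actions $a$ with
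$$\hat U^i(s)-\hat Q^i(s,a)\le\big(4\Lambda^i(\lambda H)-2\big)c_t.$$

**Theorem 2.** *Each round of LexElim-Act takes polynomial time. Suppose (1) holds. With probability at least $1-\delta$, for all $t$, $s$ and $i$, every policy $\pi$ active after Step 2 of round $t$ satisfies*
$$\Delta^i(s,\pi)\le\widetilde O\big(\Lambda^i(\lambda H)H^3S\sqrt{A/t}\big).$$
*In particular, if $\lambda\le1-\gamma$, then $R^i(T)\le\widetilde O\big(iH^3S\sqrt{AT}\big)$, and LexElim-Act is an efficient learner for RM and BAI.*

**Remark 2.** A policy can use the allowed slack at every step, which turns $\lambda$ into $\lambda H$. The next section shows that every efficient algorithm fails once $\lambda H>1$.

## 5 Lower Bounds

### 5.1 The Computational Threshold

**Theorem 3.** *Assume rETH. For every $\gamma\in(0,1)$ and every $\lambda>1-\gamma$, there is no efficient learner for RM and no efficient learner for BAI. This holds even if the learner is given $P$ and the mean rewards of all objectives except the first.*

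The proof turns a Boolean formula into an MDP in which a policy answers queries about an encoded satisfying assignment. The state stores a random linear combination of past answers, so a wrong answer leaves behind a false claim that is very likely to persist. The policy may quit at any time for a unit cost in every coordinate, and the optimal policy quits exactly when the claim is false.

Answering under a false claim delays that cost by one step, which saves about $1-\gamma$. In some coordinate, however, the answer is caught, at a net cost of about $1$. The central step is to show that a *single* coordinate catches almost all deviations of a policy at once. The ratio of largest gain to largest loss is then at most about $1-\gamma$ for whole policies. Repeating the coordinates at geometrically increasing scales gives (1), with a first objective so faint that it can be simulated without knowing the assignment.

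**Remark 3.** In the hard instances, the first objective determines $\pi_*$ but has negligible gaps. Every other policy in $\Pi$ has a gap of at least $1/4$ at some state in a later objective. For $\lambda\le1$, LexElim-Pol therefore identifies $\pi_*$ exactly in polynomially many rounds. Thus cross-objective acceleration itself is what cannot be made efficient.

**Remark 4.** The reduction uses $m=O(\log^2S)$ objectives. Some growth of $m$ is necessary, because the bound in Theorem 2 is polynomial for every fixed $\lambda$ when $m=O(\log S)$.

### 5.2 The Statistical Threshold

Lower bounds in terms of $\lambda$ are known for Lipschitz bandits (Xue et al. 2025b). We include an elementary one to complete the classification.

**Theorem 4.** *For $\lambda>1$, there is no polynomial learner for RM or BAI, even when $S=1$ and $A=2$.*

**Corollary 1.** *For both RM and BAI, a polynomial learner exists if and only if $\lambda\le1$. Under rETH, an efficient learner exists if and only if $\lambda\le1-\gamma$.*

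### 5.3 Trade-offs of Single Actions

Define the action gaps by $\Delta^i(s,a)=V^i_{\pi_*}(s)-\mu^i(s,a)-\gamma(PV^i_{\pi_*})(s,a)$. A natural alternative to (1) is
$$-\Delta^i(s,a)\le\lambda\max_{j<i}\Delta^j(s,a)\qquad\text{for all }i\ge2\text{ and all }(s,a).\tag{2}$$
Condition (1) implies (2), because changing $\pi_*$ only at $s$ produces a gap vector at $s$ that is a positive multiple of the action gap. The weaker condition has a different threshold.

**Theorem 5.** *Replace (1) by (2) in Definition 2. If $\lambda\le\frac{1-\gamma}{1+\gamma}$, there are efficient learners for RM and BAI. If $\lambda>\frac{1-\gamma}{1+\gamma}$, there is no polynomial learner for either task.*

## 6 Conclusion and Future Work

When the arms of a lexicographic bandit are the policies of a discounted MDP, the statistical threshold is $\lambda=1$ and, under rETH, the computational threshold is $\lambda=1-\gamma$. Action elimination reaches the latter exactly.

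We have not optimized the powers of $S$ and $H$. The best running time inside the gap also remains open. In particular, our lower bound does not exclude quasi-polynomial algorithms.

## A Proof of Theorem 1

Write $(s^{(h)},a^{(h)})_{h\ge0}$ for the infinite trajectory of a policy started at $s$. For any scalar reward $\mu$ and any function $f$ on states, telescoping gives
$$f(s)-V_\pi(s)=\mathbb E_\pi\sum_{h\ge0}\gamma^h\Big[f(s^{(h)})-\mu(s^{(h)},a^{(h)})-\gamma(Pf)(s^{(h)},a^{(h)})\Big].\tag{3}$$

The following lemma is proved in Appendix F.

**Lemma 1.** *Run Step 3 with any shrinking sequence of nonempty active sets. With probability at least $1-\delta$, the following hold for all $t$ and $i$.*

*(a) If $n_t\ge1$, then $|\hat\mu^i-\mu^i+\gamma(\hat P-P)f|\le Hb(n_t)$ on active pairs, for every $f$ with values in $[0,H]$.*

*(b) If $n_t\ge1$, then $\|\hat V^i_\pi-V^i_\pi\|_\infty\le c_t$ for every active $\pi$.*

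*(c) $\min\{H,c_t\}\le\widetilde O(H^2S\sqrt{A/t})$.*

Work on this event. Consider a round with $c_t<\infty$ that starts with $\pi_*$ active. Put $e_0=0$ and $e_i=4\Lambda^i(\lambda)c_t$. This sequence is nondecreasing, and the $i$-th threshold equals $\lambda e_{i-1}+2c_t$.

We show by induction on $i$ that $\pi_*$ survives filter $i$ and that every survivor has $\Delta^i\le e_i$ at all states.

Let $\pi$ be active before filter $i$. Then $V^i_\pi\le V^i_{\pi_*}+\lambda e_{i-1}$. For $i=1$ this holds by optimality, and for $i\ge2$ it follows from (1) and the induction hypothesis. By Lemma 1(b),
$$\hat U^i-\hat V^i_{\pi_*}\le\lambda e_{i-1}+2c_t,\tag{4}$$
so $\pi_*$ survives. Since $\hat U^i\ge\hat V^i_{\pi_*}$, every survivor has $\Delta^i\le\lambda e_{i-1}+4c_t=e_i$.

Thus $\pi_*$ is never eliminated. Gaps never exceed $H$, so Lemma 1(c) gives the first bound. Summing over $t$ gives the second. ∎

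## B Proof of Theorem 2

Each round solves $m$ scalar MDPs, which takes polynomial time by linear programming. A greedy action always survives, so the action sets stay nonempty.

Repeat the induction of Appendix A with $e_0=0$ and $e_i=4H\Lambda^i(\lambda H)c_t$. The $i$-th threshold is again $\tau_i=\lambda e_{i-1}+2c_t$. The value $\hat U^i$ is attained by an active policy, so (4) holds as before. Also $\hat Q^i(s,\pi_*(s))\ge\hat V^i_{\pi_*}(s)$. Hence every action of $\pi_*$ survives.

For a surviving policy $\pi$, apply (3) in the empirical MDP with $f=\hat U^i$. This gives
$$\hat V^i_\pi\ge\hat U^i-H\tau_i\ge\hat V^i_{\pi_*}-H\tau_i.$$
Therefore $\Delta^i(s,\pi)\le H\tau_i+2c_t\le e_i$, which closes the induction.

Lemma 1(c) now gives the stated bound. Finally, $\Lambda^i(\lambda H)\le i$ when $\lambda H\le1$. ∎

## C Proof of Theorem 3

We use two standard results.

- **Sparsification** (Impagliazzo, Paturi, and Zane 2001). Under rETH there is $c_0>0$ such that no bounded-error algorithm decides, in time $O(2^{c_0n})$, the satisfiability of 3-CNF formulas with $n$ variables and at most $n$ clauses.
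- **Isolation** (Valiant and Vazirani 1986). One can sample in polynomial time a system of affine equations over $\mathbb F_2^n$ whose solution set $X$ meets any fixed nonempty set in exactly one point with probability $\Omega(1/n)$.

Put $\theta=1-\gamma<\lambda$. Fix a rational $\zeta\in(0,1/6]$ such that
$$\rho:=\frac{\theta+\zeta}{\lambda(1-3\zeta)}<1.\tag{5}$$
Let $k$ be a large constant, chosen at the end. Let $q$ be the least power of two with $q\ge6kH/\zeta$. Fix an integer $h_0\ge1$ with $\gamma^{h_0}\le\zeta$, and put $F=(q^{q+1}+1)q^{2h_0+2}$. In this appendix, $O(\cdot)$ hides constants that depend on $\lambda,\gamma$ and $k$.

Let $\Phi$ be a formula as above, and sample $X$. The analysis assumes that $X$ contains exactly one satisfying assignment $x^*$. Only the first objective of the MDP will require knowledge of $x^*$ to construct.

### C.1 Encoding the assignment

Let $d=\lceil n/k\rceil$. By repeating literals and clauses, arrange $\Phi$ into $d$ groups of $k$ clauses, each with three literals. Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_q$, and let $Z(z)=\prod_l(z-\alpha_l)$.

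For $x\in X$, $g\in[d]$ and $e\in[3]$, let $f_{g,e}$ be the polynomial of degree less than $k$ with the following values. At $\alpha_l$ it is $0$ if $x$ satisfies literal $e$ of clause $l$ in group $g$, and it is $1$ otherwise. Then $x$ satisfies $\Phi$ if and only if $Z$ divides $f_{g,1}f_{g,2}f_{g,3}$ for every $g$.

A *witness* $w$ consists of a point $x\in X$ and polynomials $f_{1,4},\dots,f_{d,4}$ over $\mathbb F_q$ of degree less than $2k$. The witnesses form an affine space $W$ over $\mathbb F_2$. Let $w^*$ consist of $x^*$ and the corresponding quotients $f_{g,1}f_{g,2}f_{g,3}/Z$.

Let $\mathcal Y=\mathbb F_q^{d\times4}$. For each *query* $j\in\mathbb F_q$, define
$$E_j(w)=\big(f_{g,e}(j)\big)_{g\in[d],\,e\in[4]}\in\mathcal Y,$$
$$\Sigma_j=\{y\in\mathcal Y:\ y_{g,1}y_{g,2}y_{g,3}=Z(j)\,y_{g,4}\text{ for all }g\}.$$
Each map $E_j$ is affine over $\mathbb F_2$. The *correct answer* to $j$ is $y_j^*=E_j(w^*)\in\Sigma_j$.

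**Lemma 2.** *If $w\in W$ and $E_j(w)\in\Sigma_j$ for at least $3k$ queries $j$, then $w=w^*$.*

**Proof.** Each polynomial $f_{g,1}f_{g,2}f_{g,3}-Zf_{g,4}$ has degree less than $3k$ and at least $3k$ roots, so it is zero. Hence $x$ satisfies $\Phi$, so $x=x^*$. The quotients are then determined. ∎

### C.2 Claims and tests

A *claim* is a pair $\kappa=(\beta,v)$ with $\beta\in\mathbb F_q^{\,q}$, indexed by queries, and $v\in\mathcal Y$. Let
$$W_\kappa=\Big\{w\in W:\ \sum_j\beta_jE_j(w)=v\Big\}.$$
The claim is *true* if $w^*\in W_\kappa$, and *false* otherwise. There are exactly $q^q$ true claims. One of them is $\kappa_0=(0,0)$.

A *table* for $\kappa$ assigns answers $y_j\in\Sigma_j$ to some of the queries. If $\kappa$ is true, we also require $y_j\ne y_j^*$ for every assigned $j$.

A *test* is a set $\mathcal T\subseteq\mathbb F_q\times\mathcal Y$. It *catches* a table for $\kappa$ if it contains every assigned pair $(j,y_j)$ and, when $\kappa$ is true, contains no correct pair $(j,y_j^*)$.

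**Lemma 3.** *Given $\Phi$, $X$ and $\kappa$, one can sample a test $\mathcal T$ in time polynomial in $n$ and $|\mathcal Y|$ such that:*

*(a) if $\kappa$ is true, $\mathcal T$ always contains fewer than $3k$ correct pairs;*

*(b) each fixed table for $\kappa$ is caught with probability at least $p_0:=4^{-q}\,2^{-3k2^q}$.*

**Proof.** For each set $J$ of $3k$ queries, consider the tuples $(\phi_{J,j})_{j\in J}$ of $\mathbb F_2$-affine maps $\mathcal Y\to\mathbb F_2$ that satisfy
$$\sum_{j\in J}\phi_{J,j}(E_j(w))=1\qquad\text{for all }w\in W_\kappa.\tag{6}$$
These tuples form an affine space, which is nonempty because suitable constant maps satisfy (6). Sample a tuple uniformly by linear algebra, independently for each $J$. Let
$$\mathcal T_0=\{(j,y):\ \phi_{J,j}(y)=0\text{ for all }J\ni j\}.$$
Obtain $\mathcal T$ by keeping each element of $\mathcal T_0$ independently with probability $1/2$.

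If $\kappa$ is true, then (6) with $w=w^*$ shows that no $J$ has all its correct pairs in $\mathcal T_0$. This proves (a).

For (b), fix a table and a set $J$. We first show that some tuple satisfying (6) has $\phi_{J,j}(y_j)=0$ for all assigned $j\in J$.

- Suppose some $j\in J$ is unassigned. Use the constant $1$ at that $j$ and the constant $0$ elsewhere.
- Suppose all of $J$ is assigned. Write $y_J$ and $E_J$ for the tuples indexed by $J$. Then $y_J\notin E_J(W_\kappa)$. Indeed, by Lemma 2 a preimage would be $w^*$, making $\kappa$ true and these answers correct, which a table forbids. So there is an $\mathbb F_2$-linear functional $\psi=\sum_{j\in J}\psi_j$ with $\psi(u-y_J)=1$ for all $u$ in the affine, possibly empty, set $E_J(W_\kappa)$. Use $\phi_{J,j}(y)=\psi_j(y-y_j)$.

The requirement thus consists of at most $3k$ consistent affine equations on the tuple, so it holds with probability at least $2^{-3k}$. There are at most $2^q$ sets $J$. Hence $\mathcal T_0$ contains the table with probability at least $2^{-3k2^q}$. The final thinning must keep at most $q$ specified pairs and drop at most $q$ others, which has probability at least $4^{-q}$. ∎

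Sample independent tests $\mathcal T_{\ell,\kappa}$ for all claims $\kappa$ and all *coordinates* $\ell\in[L]$.

**Lemma 4.** *For a suitable $L=O(n)$, the following holds with probability at least $1/2$. For every set of at most $F$ claims, with one table for each, there is a single $\ell$ such that $\mathcal T_{\ell,\kappa}$ catches the table of $\kappa$ for every $\kappa$ in the set.*

**Proof.** There are at most $\big(1+q^q|\mathcal Y|(|\mathcal Y|+1)^q\big)^F=2^{O(n)}$ choices of claims and tables. Each choice fails with probability at most $(1-p_0^F)^L$, and $p_0^F$ is a positive constant. A union bound finishes the proof. ∎

From now on, assume this event.

### C.3 The decision process

There are three kinds of states.

- **States $(\kappa,j)$**, one for each claim and query. We call the state true or false according to $\kappa$. The actions are to *quit* or to *answer* some $y\in\Sigma_j$. Quitting leads to $\bot$. Answering $y$ at $((\beta,v),j)$ leads to $((\beta+\xi\mathbf e_j,\ v+\xi y),\ j')$. Here $\mathbf e_j$ is the $j$-th unit vector, and $\xi,j'\in\mathbb F_q$ are independent and uniform.
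- **An absorbing state $\bot$** with one action.
- **Entry states**, each with one action, leading to $(\kappa_0,j)$ with $j$ uniform. We add the fewest entry states for which the other states form at most a $\gamma/(512qHL)$ fraction of all states.

In coordinate $\ell$, quitting costs $1$, and answering $y$ at $(\kappa,j)$ costs $(1+\theta)\,\mathbb I[(j,y)\in\mathcal T_{\ell,\kappa}]$. All other costs are zero. Denote these costs by $\mathrm{cost}_\ell(s,a)\in[0,2]$.

Let $\pi_*$ answer correctly at true states and quit at false states. Give each action a weight
$$\omega(s,a)=\begin{cases}0&\text{if }a=\pi_*(s),\\ 2&\text{for a wrong answer at a true state},\\ 1&\text{for quitting at a true state or answering at a false state}.\end{cases}$$
Let $\Omega(s,\pi)=\mathbb E_\pi\sum_h\gamma^h\omega(s^{(h)},a^{(h)})$. Let $G_\ell(s,\pi)$ be the discounted cost of $\pi$ minus that of $\pi_*$, in coordinate $\ell$ and from state $s$.

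**Lemma 5.** *For every state $s$ and every $\pi\in\Pi$,*
$$\min_\ell G_\ell(s,\pi)\ge-(\theta+\zeta)\,\Omega(s,\pi),\qquad\max_\ell G_\ell(s,\pi)\ge(1-3\zeta)\,\Omega(s,\pi).$$

**Proof.** *Single deviations.* Let $U_\ell$ be the discounted cost of $\pi_*$, and put $D_\ell=\mathrm{cost}_\ell+\gamma PU_\ell-U_\ell$. Then $D_\ell$ vanishes on the actions of $\pi_*$, and (3) gives
$$G_\ell(s,\pi)=\mathbb E_\pi\sum_h\gamma^hD_\ell(s^{(h)},a^{(h)}).\tag{7}$$

At false states, $U_\ell=1$. From a true claim with a uniform query, $\pi_*$ meets only true claims with fresh uniform queries. By Lemma 3(a), its expected discounted cost is at most $H\cdot2\cdot3k/q\le\zeta$. So $PU_\ell\le\zeta$ for the correct answer at a true state.

Now consider any other answer $y$, at a true or false state. The error $v-\sum_{j'}\beta_{j'}y^*_{j'}$ of the claim changes by $\xi(y-y_j^*)$. The old error and $y-y_j^*$ are not both zero, so the new claim is true for at most one $\xi$. Hence $PU_\ell\ge1-1/q\ge1-\zeta$.

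At the state $(\kappa,j)$, put $u=\mathbb I[(j,y)\in\mathcal T_{\ell,\kappa}]$ and $u^*=\mathbb I[(j,y_j^*)\in\mathcal T_{\ell,\kappa}]$. The estimates above give the following bounds.

| Deviation | $\omega$ | Lower bound on $D_\ell$ |
|---|---|---|
| quit at a true state | $1$ | $1-(1+\theta)u^*-\zeta$ |
| wrong answer at a true state | $2$ | $(1+\theta)(u-u^*)+1-\theta-2\zeta$ |
| answer at a false state | $1$ | $(1+\theta)u-\theta-\zeta$ |

In every row, $D_\ell\ge-(\theta+\zeta)\omega$. With (7), this proves the first inequality. Moreover, $D_\ell\ge(1-\zeta)\omega$ whenever the indicators appearing in the row take the values $u=1$ and $u^*=0$.

*Few claims carry most of the weight.* Let $\mathcal K$ be the set of claims that $\pi$ can reach in at most $h_0$ steps, starting from $s$ or from any true state. There are $q^{q+1}$ true states, and each state has at most $q^2$ successors under $\pi$. Hence $|\mathcal K|\le F$.

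Suppose the claim of $s^{(h)}$ lies outside $\mathcal K$. That claim is false, so the weight at time $h$ is at most $1$. Also $h>h_0$, and $s^{(h-h_0)}$ is not a true state. It is not $\bot$, which is absorbing, and it is not an entry state, because $h-h_0\ge1$. So it is a false state. The policy did not quit there, so the weight at time $h-h_0$ equals $1$.

Write $\Omega=\Omega(s,\pi)$, and let $\Omega'$ be the part of it collected at claims outside $\mathcal K$. Charging time $h$ to time $h-h_0$ gives
$$\Omega'\le\gamma^{h_0}\Omega\le\zeta\Omega.$$

*One coordinate catches them all.* For each $\kappa\in\mathcal K$, the answers of $\pi$ at the states $(\kappa,j)$ that differ from the action of $\pi_*$ form a table. Lemma 4 gives one $\ell$ that catches all these tables. For this $\ell$, the actions of $\pi$ satisfy $D_\ell\ge(1-\zeta)\omega$ at every claim in $\mathcal K$. By (7),
$$G_\ell\ge(1-\zeta)(\Omega-\Omega')-(\theta+\zeta)\Omega'=(1-\zeta)\Omega-(1+\theta)\Omega'\ge(1-3\zeta)\Omega.\qquad∎$$

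### C.4 The objectives

Let $B=O(n)$ be the least integer with $\rho^B\le2^{-n}$. There are $m=1+BL$ objectives. Objective $1$ comes first. It is followed by blocks $r=1,\dots,B$ in this order, where block $r$ consists of the objectives $(r,\ell)$ for $\ell\in[L]$. Rewards are independent Bernoulli variables with means
$$\mu^1=1-\tfrac12\rho^B\omega,\qquad\mu^{(r,\ell)}=1-\tfrac12\rho^{B-r}\mathrm{cost}_\ell.$$

**Lemma 6.** *The policy $\pi_*$ is lex-optimal, and (1) holds.*

**Proof.** The policy $\pi_*$ is the only member of $\Pi$ that is optimal at all states for objective $1$. Hence it is lex-optimal.

Fix $s$ and $\pi\in\Pi$. The gaps are $\Delta^1=\frac12\rho^B\Omega$ and $\Delta^{(r,\ell)}=\frac12\rho^{B-r}G_\ell$. Regard objective $1$ as block $0$. For every $r\ge1$, block $r-1$ contains a gap of at least $\frac12\rho^{B-r+1}(1-3\zeta)\Omega$. This is immediate for $r=1$ and follows from Lemma 5 for $r\ge2$. By Lemma 5 and (5),
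$$-\Delta^{(r,\ell)}\le\tfrac12\rho^{B-r}(\theta+\zeta)\Omega=\lambda\cdot\tfrac12\rho^{B-r+1}(1-3\zeta)\Omega.$$
This is (1). ∎

Every $\pi\in\Pi$ other than $\pi_*$ has $\Omega\ge1$ at some state, and hence a gap of at least $1/4$ in block $B$. This justifies Remark 3.

### C.5 A learner reveals the assignment

Call $\ell$ *clean* if, for every true $\kappa$, the test $\mathcal T_{\ell,\kappa}$ contains no correct pair. From an entry state, $\pi_*$ has zero cost in every clean coordinate.

Apply Lemma 4 to all true claims, with empty tables except for at most one wrong answer at $\kappa_0$. This shows that clean coordinates exist, and that each wrong answer at $\kappa_0$ costs at least $1$ in one of them. Quitting costs $1$ in all of them.

Let $s$ be an entry state and let $\pi$ be any policy, possibly randomized and history-dependent. Let $\mathrm{err}(s,\pi)$ be the probability that $\pi$ does not answer correctly at the next state. Since costs are nonnegative,
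$$\sum_{\ell\text{ clean}}\Delta^{(B,\ell)}(s,\pi)\ge\tfrac\gamma2\,\mathrm{err}(s,\pi).\tag{8}$$

Call $(s,\pi)$ *good* if $s$ is an entry state and $\mathrm{err}(s,\pi)<1/(8q)$. Running a good pair once for each of the $q$ queries returns all the $y_j^*$ with probability at least $7/8$. By Lemma 2, solving the affine system $w\in W$, $E_j(w)=y_j^*$ for all $j$, then yields $x^*$.

Suppose an efficient learner exists, with constant $C$. Put $\varepsilon=\gamma/(128qL)$.

**BAI.** Run the learner with accuracy $\varepsilon$, for at most $T=\lceil(N/\varepsilon)^C\rceil$ rounds. By (8), with probability at least $3/4$ its output forms a good pair with any entry state.

**RM.** Run the learner for $T=\lceil(N^C/\varepsilon)^C\rceil$ rounds. With probability at least $3/4$, every regret is at most $\varepsilon T$. By Markov's inequality, with probability at least $7/8$, at most $\gamma T/(64qHL)\le T/2$ rounds start outside the entry states. Suppose both events hold and no played pair $(s_t,\pi_t)$ is good. All gaps are at least $-H$, so (8) gives
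$$\sum_{\ell\text{ clean}}R^{(B,\ell)}(T)\ge\frac T2\cdot\frac{\gamma}{16q}-HL\cdot\frac{\gamma T}{64qHL}=\frac{\gamma T}{64q}>L\varepsilon T.$$
This is a contradiction.

In either case, the learner produces a good pair with probability at least $5/8$.

### C.6 The reduction

Given $\Phi$, sample $X$ and the tests. Build the transitions and all objectives except the first. None of this uses $x^*$. Run the learner, always reporting reward $1$ for the first objective. Try to decode every pair it produces, and accept only after verifying a satisfying assignment.

We have $A\le q^{4d}+1$, $S=O(nq^{4d})$ and $m=O(n^2)$. Hence
$$N=O\big(n^3\,2^{8n(\log_2q)/k}\big).$$
Both $T$ and the expected time of one trial are $O(N^{C'})$, where the exponent $C'$ depends on the learner but not on $k$. Since $q<12kH/\zeta$, we can fix $k$ so large that
$$8C'(\log_2q)/k<\tfrac12\min\{c_0,1\}.$$
Stop each trial after eight times its expected-time bound. This also limits the running time when the assumptions of the analysis fail.

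In the real MDP, the first reward differs from $1$ with probability at most $2^{-n}$ per step. The real and simulated runs can therefore be coupled to agree except with probability $HT2^{-n}=o(1)$.

If $\Phi$ is satisfiable, isolation and Lemma 4 both succeed with probability at least a constant times $1/n$. Given this, the trial finds $x^*$ with probability at least $\frac58\cdot\frac78-\frac18-o(1)$. If $\Phi$ is unsatisfiable, the trial never accepts. Thus $O(n)$ independent trials decide $\Phi$ with bounded error in time $O(2^{c_0n})$, contradicting rETH. ∎

## D Proof of Theorem 4

The following two-point lemma is proved in Appendix F. It applies under either (1) or (2).

**Lemma 7.** *Fix the states, actions and transitions. Suppose that for infinitely many $m$ there are two admissible instances $M^+$ and $M^-$ with the following properties.*

*(a) At every pair $(s,a)$, their reward laws are within total variation distance $e^{-cm}$, for a constant $c>0$.*

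*(b) There is a sum $\Xi(s,\pi)$ of a bounded number of gaps $\Delta^i(s,\pi)$, each taken in $M^+$ or $M^-$, such that $\Xi(s,\pi)\ge\chi(s)$ for all states and all policies. Here $\chi$ is a fixed function with positive average over states.*

*Then there is no polynomial learner for RM or BAI.*

Take one state and two actions. Let $m\ge3$ and $\eta=\lambda^{1-m}/2$, and put
$$x^\pm=\eta\,(\pm1,\ \lambda,\ -\lambda^2,\ \lambda^3,\ -\lambda^4,\ \dots)\in\mathbb R^m.$$
In $M^\pm$, rewards are independent Bernoulli variables, with means $\frac12+x^\pm_i$ for action 1 and $\frac12$ for action 2.

The suboptimal arm has gap vector $Hx^+$ in $M^+$ and $-Hx^-$ in $M^-$. In both vectors the first entry is positive, and each negative entry is $-\lambda$ times the preceding one. So (1) holds.

A policy that takes action 1 with discounted frequency $\varphi$ has gaps $H(1-\varphi)x^+$ in $M^+$ and $-H\varphi x^-$ in $M^-$. Among the last two objectives, add the gap of the even one in $M^+$ to the gap of the odd one in $M^-$. The sum is at least $1/(2\lambda)$. The reward laws differ by at most $2\eta$ in total variation, so Lemma 7 applies. ∎

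## E Proof of Theorem 5

**Upper bound.** Write $V^i_*=V^i_{\pi_*}$, and read an empty maximum as $0$. Condition (2), with equality at $a=\pi_*(s)$, gives
$$V^i_*(s)=\max_a\Big\{\mu^i(s,a)-\lambda\max_{j<i}\Delta^j(s,a)+\gamma(PV^i_*)(s,a)\Big\}.\tag{9}$$

Run Step 3 of Algorithm 1 without elimination up to round $t$, and put $b=b(n_t)$. For $i=1,\dots,m$, let $\hat V^i$ be the optimal value of the empirical MDP with scalar reward $\hat\mu^i-\lambda\max_{j<i}\hat\Delta^j$, and set
$$\hat\Delta^i=\hat V^i-\hat\mu^i-\gamma\hat P\hat V^i.$$

Put $\lambda'=\lambda(1+\gamma)H$, $e_0=0$ and $e_i=3H^2b\,\Lambda^i(\lambda')$. On the event of Lemma 1, we claim that $\|\hat\Delta^i-\Delta^i\|_\infty\le e_i$ for the action gaps.

Assume the claim for all $j<i$. By (9) and Lemma 1(a), the Bellman residual of $V_*^i$ in the $i$-th empirical problem is at most $Hb+\lambda e_{i-1}$. Hence $\|\hat V^i-V^i_*\|_\infty\le H(Hb+\lambda e_{i-1})$, and
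$$\|\hat\Delta^i-\Delta^i\|_\infty\le(1+\gamma)H(Hb+\lambda e_{i-1})+Hb\le3H^2b+\lambda'e_{i-1}=e_i.$$

Let $\hat\pi(s)$ minimize $\max_i\hat\Delta^i(s,a)$ over $a$. Comparing with $\pi_*(s)$ shows that all action gaps of $\hat\pi$ are at most $2e_m$. By (3), $\Delta^i(s,\hat\pi)\le2He_m$.

If $\lambda\le\frac{1-\gamma}{1+\gamma}$, then $\lambda'\le1$, and the gaps of $\hat\pi$ are $\widetilde O(mH^3S\sqrt{A/t})$. This gives an efficient learner for BAI. Committing to $\hat\pi$ after $\lceil T^{2/3}\rceil$ rounds gives one for RM.

**Lower bound.** Suppose $\lambda>\frac{1-\gamma}{1+\gamma}$. Fix an even $L$ such that
$$\rho:=\frac{1-\gamma+4/L}{\lambda(1+\gamma)}<1.$$
The states are the vectors $z\in\{\pm1\}^L$ with zero sum, and one entry state whose only action leads to a fixed such vector $z^0$.

At $z$ there are two actions $\sigma\in\{\pm1\}$. Action $\sigma$ simultaneously flips the first coordinate equal to $-\sigma$ and a uniformly random coordinate equal to $\sigma$. Let $x^\sigma(z)$ be the mean of the next state, and define
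$$u(z,\sigma)=\sigma\big(z-\gamma x^\sigma(z)\big)\in[-2,2]^L.$$
Set $u=0$ at the entry state. The coordinates of $u$ always sum to zero.

For the reward $u$, the policy that always plays $\sigma$ has value $\sigma z$ at $z$. Relative to this policy, the action $-\sigma$ has gap vector $2\sigma(z-\gamma x^{-\sigma}(z))$. Its entries are:

- $2(1+\gamma)$ at the first coordinate equal to $\sigma$;
- $2(1-\gamma)$ at the other coordinates equal to $\sigma$;
- $-2(1-\gamma+4\gamma/L)$ at the coordinates equal to $-\sigma$.

Order $1+BL$ objectives as in Appendix C.4. In $M^\sigma$, use independent Bernoulli rewards with means
$$\mu^1(s,a)=\rho^B\,\mathbb I[a=\sigma],\qquad\mu^{(r,\ell)}=\tfrac12+\tfrac14\rho^{B-r}u_\ell,$$
where $\mu^1=0$ at the entry state. Always playing $\sigma$ is lex-optimal.

For the action $-\sigma$, block $r-1$ contains a gap of at least $\frac12\rho^{B-r+1}(1+\gamma)$. Every gap in block $r$ is at least $-\frac12\rho^{B-r}(1-\gamma+4/L)$. By the choice of $\rho$, condition (2) holds. The reward laws of $M^+$ and $M^-$ differ by at most $\rho^B$ in total variation.

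Let $\Xi(s,\pi)$ be the sum over $\ell$ of $\Delta^{(B,\ell)}(s,\pi)$, where the $\ell$-th term is taken in the instance $M^{z^0_\ell}$. Because the coordinates of $u$ sum to zero, the contribution of $\pi$ cancels. Thus, for every policy, $\Xi$ equals $\langle z^0,z\rangle/4$ at $z$ and $\gamma L/4$ at the entry state. The first expression averages to zero by the symmetry $z\mapsto-z$, so $\Xi$ has positive average over states. Lemma 7 applies as $B\to\infty$. ∎

## F Proof of Technical Lemmas

**Proof of Lemma 1.** The successive samples of a pair $(s,a)$ are i.i.d. Apply Hoeffding's inequality to each reward coordinate and to the indicator of each set of next states. After $n$ samples, all these empirical means are within $b(n)$ of their expectations. This holds for all pairs and all $n\ge1$, except with probability
$$\sum_nSA(m+2^S)\cdot2e^{-2nb(n)^2}=\sum_n\frac{\delta}{4n^2}\le\frac\delta2.$$

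The function $b$ is decreasing. So on active pairs, $|\hat\mu^i-\mu^i|\le b(n_t)$ and $|(\hat P-P)f|\le Hb(n_t)$. Since $1+\gamma H=H$, this gives (a). Part (b) follows from (a) by applying (3) in the empirical MDP with $f=V^i_\pi$.

For (c), let $N_t(s)$ count the rounds before $t$ that start at $s$. A currently active action $a$ was active in all those rounds. By the rule in Step 3, no action at $s$ has count above $n(s,a)+1$. Hence $n(s,a)\ge\lfloor N_t(s)/A\rfloor$.

By a Chernoff bound and a union bound, with probability at least $1-\delta/2$ we have $N_t(s)\ge(t-1)/(2S)$ for all $s$ and all $t$ with $t-1\ge8S\ln(4St^2/\delta)$. If also $t-1\ge4SA$, then $n_t\ge(t-1)/(4SA)$, and so $c_t=\widetilde O(H^2S\sqrt{A/t})$. In the remaining rounds $t=\widetilde O(SA)$, and $H$ itself satisfies this bound. ∎

**Proof of Lemma 7.** Suppose a polynomial learner exists, with constant $C$. For BAI, run it with a small constant $\varepsilon$. For RM, run it with $T=\lceil N^{2C^2}\rceil$. In both cases the number of rounds is polynomial in $m$.

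By (a), the runs on $M^+$ and $M^-$ can be coupled to coincide with probability $1-o(1)$. So with probability at least $1/2-o(1)$, they coincide and both succeed.

For BAI, (b) then gives $\max_s\chi(s)\le O(\varepsilon)$, which is false for small $\varepsilon$. For RM, (b) gives
$$\sum_{t\le T}\chi(s_t)\le O(N^CT^{1-1/C})=o(T).$$
By the law of large numbers, this event has probability $o(1)$, because $\chi$ has positive average. Both cases are contradictions. ∎
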